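\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\LD}{\mathsf{LD}}
\newcommand{\ND}{\mathsf{ND}}
\newcommand{\PD}{\mathsf{PD}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Cube}{\mathsf{Cube}}
\newcommand{\Pre}{\mathsf{Prefix}}
\newcommand{\Thr}{\mathsf{Threshold}}
\newcommand{\Mis}{\mathsf{Mismatch}}
\newcommand{\Swp}{\mathsf{Sweep}}
\newcommand{\Fin}{\mathsf{Fingerprint}}
\newcommand{\E}{\mathbb{E}}
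\newcommand{\one}{\mathbf{1}}

\title{The Obstructions to Multiclass Transductive Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With finitely many labels, the trichotomy of Hanneke, Moran and Shafer (2023) is explained by two concrete patterns: cubes force $n$ mistakes in $n$ rounds, and thresholds force $\log n$. With infinitely many labels the three rates persist, but this explanation fails. We ask which patterns are missing, and give the complete list. Exactly \emph{two} patterns obstruct a sublinear transductive mistake bound, exactly \emph{three} obstruct a constant one, and exactly \emph{four} obstruct a finite Littlestone dimension. The last statement extends the Shelah--Hodges theorem to arbitrary label sets. Quantitatively, if $d$ and $p$ are the largest depths at which the first two patterns occur, then $O(dp\log(2+n/(dp)))$ mistakes suffice, and this is tight for all $d$, $p$ and $n\ge dp$. In contrast, no finite list of patterns characterizes multiclass PAC learnability.
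\end{abstract}

\tableofcontents

\section{Introduction}

A hypothesis class can be hard to learn because it contains a copy of a simple hard class. For binary labels, this is the only way to be hard. A class that is not PAC learnable contains arbitrarily large Boolean cubes. A class that is not online learnable contains arbitrarily long sequences of thresholds, by a theorem of Shelah and Hodges \cite{She90,Hod97}. Such statements reduce a lower bound for all hard classes to a lower bound for one example, as in the proof that private learning implies online learning \cite{ALMM19}.

Hanneke, Moran and Shafer \cite{HMS23} used these two patterns to prove a trichotomy for transductive online learning, and extended it to finite label sets by a Ramsey argument on trees. They also constructed a tree, with a different label on each edge, that forces a mistake in every round although it contains no two-dimensional cube. So once the number of labels is unbounded, there are new ways to be hard. This paper determines all of them.

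\subsection{The Transductive Online Learning Model}

The model is due to \cite{BKM97}. Fix a nonempty class $\cH\subseteq\cY^\cX$, where the sets $\cX$ and $\cY$ are arbitrary. The adversary announces a sequence of $n$ instances. The instances are then handled in order: a deterministic learner guesses a label, and the adversary reveals the true one. Some hypothesis in $\cH$ must agree with all the revealed labels. We write $M(\cH,n)$ for the number of wrong guesses under optimal play, and $M(\cH)=\sup_n M(\cH,n)$.

In the \emph{standard} online model the sequence is not announced. The optimal mistake bound is then the Littlestone dimension $\LD(\cH)$ \cite{Lit88,DSBS15}.

\subsection{A Motivating Example}

\begin{example}
A device stores a long secret bit string $u$. It is tested on a published list of shorter strings $w$, and an observer tries to predict each response. If $w$ is a prefix of $u$, the device responds with the next bit of $u$. Otherwise it issues an error message. Consider three designs for that message.
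\begin{enumerate}
\item It gives the position of the first mismatch between $w$ and $u$.
\item It gives all of $u$ if $u$ is lexicographically smaller than $w$, and the position of the first mismatch otherwise.
\item It gives all of $u$.
\end{enumerate}
\end{example}

None of the three devices contains even two nested thresholds, and all three have infinite Littlestone dimension. The first two force $\lfloor\log(n+1)\rfloor$ mistakes on a published list of length $n$, while the third can be predicted with two mistakes. We show that every class of infinite Littlestone dimension contains thresholds or one of these three devices.

\subsection{Our Contributions}

We call the three devices $\Mis$, $\Swp$ and $\Fin$, and we call the tree with distinct edge labels $\Pre$. A class \emph{contains} a pattern if it has copies of the pattern of every finite depth, up to renaming the labels at each instance (Definitions~\ref{def:embed} and~\ref{def:families}).

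\begin{enumerate}[label=\textbf{\Roman*.}]
\item \textbf{Trichotomy by obstructions.}
\begin{theorem*}[Informal version of Theorem~\ref{thm:trichotomy}]
For every label set and every class $\cH$:
\begin{enumerate}[label=\arabic*.]
\item If $\cH$ contains $\Cube$ or $\Pre$, then $M(\cH,n)=n$.
\item Otherwise, if $\cH$ contains $\Thr$, $\Mis$ or $\Swp$, then $M(\cH,n)=\Theta(\log n)$.
\item Otherwise, $M(\cH,n)=O(1)$.
\end{enumerate}
\end{theorem*}

\item \textbf{Littlestone classes.}
\begin{theorem*}[Informal version of Theorem~\ref{thm:hodges}]
$\LD(\cH)=\infty$ if and only if $\cH$ contains $\Thr$, $\Mis$, $\Swp$ or $\Fin$.
\end{theorem*}
In particular, whenever announcing the sequence turns an unbounded number of mistakes into a bounded one, the class contains $\Fin$.

\item \textbf{A tight product bound.} The largest depth of a cube in $\cH$ is the Natarajan dimension $\ND(\cH)$. Let $\PD(\cH)$ be the largest depth of a copy of $\Pre$.
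\begin{theorem*}[Informal version of Theorem~\ref{thm:product} and Claim~\ref{claim:tight}]
If $\ND(\cH)\le d$ and $\PD(\cH)\le p$, then $M(\cH,n)=O\big(dp\log(2+\frac{n}{dp})\big)$. This is optimal up to a universal constant for all $d$, $p$ and $n\ge dp$.
\end{theorem*}
This is the most technical result of the paper, and its proof uses no Ramsey theorem.

\item \textbf{Minimality, and the PAC setting.} The lists of two, three and four patterns cannot be replaced by shorter ones (Theorem~\ref{thm:minimal}). For PAC learning, no finite list exists (Theorem~\ref{thm:pac}).
\end{enumerate}

\subsection{Related Works}

For $k<\infty$ labels, versions of the Shelah--Hodges theorem appear in \cite{JKT20,HMS23}, with bounds that deteriorate as $k$ grows. Thresholds are known not to suffice for infinite label sets, or for partial concept classes \cite{AHHM21,FHMST24}. Fioravanti, Hanneke, Moran, Schefler and Tsubari \cite{FHMST24} bypassed them in the study of privacy by working directly with Littlestone trees. We apply their Ramsey theorem to find what replaces thresholds, in the spirit of the canonical Ramsey theorem of Erd\H{o}s and Rado \cite{ER50}.

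The closest work is by Hanneke, Raman, Shaeiri and Subedi \cite{HRSS24}. They proved that the three rates are the only possible ones for every label set, and we use their upper bound. Their cases are separated by two dimensions, the level-constrained Littlestone dimension $\D$ and the level-constrained branching dimension. Both are defined through trees in which labels from different branches may coincide in arbitrary ways. Our results replace these unrestricted trees by finitely many fully specified ones. We also bound $\D$ by $O(\ND\cdot\PD)$. Natarajan's lemma \cite{Nat89} gives $\D=O(\ND\cdot\log k)$, and $\PD\le\log k$ can be finite when $k$ is infinite.

Two of our patterns have earlier origins. $\Pre$ is the tree from \cite[Section 5.1]{HMS23}. Labels that identify the target, as in $\Fin$, appear in the same section;\footnote{In that example every label identifies the target, which makes the Littlestone dimension at most $1$. To keep it infinite, $\Fin$ uses such labels only off the path of the target.} see also the comparison of dimensions in \cite{HRSS24}. Our contribution is that the lists are complete. The proof of the product bound builds on two counting ideas: Pajor's count of shattered sets \cite{Paj85}, and the count of level sets of subtrees by Pach, Solymosi and Tardos \cite{PST12}.

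For binary labels, the largest gap between the standard and transductive mistake bounds is quadratic \cite{CHMS25}. Hanneke and Shaeiri \cite{HS26} study the variant in which only the set of instances is announced. They show that its three rates are determined by the finiteness of $\D$ and $\LD$, so our lists also classify that model.

\section{Preliminaries}

Logarithms are in base $2$. Bit strings are viewed as nodes of a binary tree, with left child $w0$ and right child $w1$. A string is \emph{below} $w$ if it has $w$ as a prefix. We write $u_{\le i}$ for the prefix of length $i$, and $u\wedge w$ for the longest common prefix. \emph{Preorder} lists a node, then its left subtree, then its right subtree.

\begin{definition}
A \emph{Littlestone tree of depth $N$} for $\cH$ consists of instances $x_w$ for $|w|<N$ and hypotheses $h_u\in\cH$ for $|u|=N$, such that for all leaves $u,u'$ below an internal node $w$,
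\[
h_u(x_w)=h_{u'}(x_w)\iff u_{|w|+1}=u'_{|w|+1}.
\]
The tree is \emph{level-constrained} if $x_w$ depends only on $|w|$. It is \emph{timed} for a sequence $z_1,\dots,z_n$ if there are times $t_w\in[n]$ such that $x_w=z_{t_w}$ and the hypotheses below $w$ all agree on $z_1,\dots,z_{t_w-1}$.

$\LD(\cH)$ is the supremum of the depths of Littlestone trees, and $\D(\cH)$ is the supremum over level-constrained ones.
\end{definition}

In a timed tree, the hypotheses below a fixed child of $w$ agree on $z_1,\dots,z_{t_w}$. Hence times increase strictly along every path. Moreover, if the depth is at least $3$, comparing $t_0$ with $t_1$ shows that
\begin{equation}\label{eq:timed}
\text{the hypotheses below $10$ agree on $x_0$, or the hypotheses below $00$ agree on $x_1$.}
\end{equation}
The next lemma restates the rank characterization of \cite{BKM97,HRSS24}.

\begin{lemma}\label{lem:timed}
$M(\cH,n)$ is the largest depth of a tree that is timed for some sequence of length $n$. In particular, $M(\cH,n)=n$ if and only if $\D(\cH)\ge n$.
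\end{lemma}

\begin{proof}
Given a timed tree, the adversary maintains a node $w$, starting at the root. Before time $t_w$ it reveals the label shared by the hypotheses below $w$. At time $t_w$ it moves to a child whose label differs from the prediction. This forces one mistake per level.

Conversely, fix the sequence, and let $r(V)$ be the largest depth of a timed tree with hypotheses in $V$. At time $t$, let $V$ be the version space and $V_y=\{h\in V:h(z_t)=y\}$. The learner predicts a label $y$ with $V_y\neq\emptyset$ that maximizes $r(V_y)$. At most one label has $r(V_y)=r(V)$, since two such trees could be joined under a root with time $t$. So every mistake decreases $r(V)$.

Finally, a tree of depth $n$ is timed for a sequence of length $n$ exactly when it is level-constrained, with $t_w=|w|+1$.
\end{proof}

\begin{definition}\label{def:embed}
A class $\cG$ \emph{embeds} in $\cH$ if there are a map $\alpha$ from the domain of $\cG$ to $\cX$, and a map $\beta:\cG\to\cH$, such that for all $g,g'\in\cG$ and all instances $x$,
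\[
g(x)=g'(x)\iff \beta(g)(\alpha(x))=\beta(g')(\alpha(x)).
\]
A \emph{family} is a sequence of finite classes. $\cH$ \emph{contains} a family if every member of the family embeds in $\cH$.
\end{definition}

Embeddings compose, and they carry trees of each kind to trees of the same kind. So $\LD$, $\D$ and $M(\cdot,n)$ are monotone under embeddings.

For a node $w$ and a longer string $u$, the \emph{cell} of $u$ at $w$ is the node
\[
c_w(u)=u_{\le |u\wedge w|+1}.
\]
The possible cells are the two \emph{child cells} $w0$ and $w1$, and one \emph{side cell} for each proper prefix $a$ of $w$, namely the child of $a$ that is not a prefix of $w$. This side cell is a \emph{left cell} if it equals $a0$, and a \emph{right cell} if it equals $a1$. A cell \emph{branches off} at its parent.

\begin{definition}\label{def:families}
For $m\ge1$, define the following six classes.
\begin{center}
\begin{tabular}{llll}
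\toprule
Class & Hypothesis & Instance & Label\\
\midrule
$\Cube_m$ & $u\in\{0,1\}^m$ & $i\in[m]$ & $u_i$\\
$\Pre_m$ & $u\in\{0,1\}^m$ & $i\in[m]$ & $u_{\le i}$\\
$\Thr_m$ & $\theta\in\{0,\dots,m\}$ & $i\in[m]$ & $\one(i\le\theta)$\\
$\Mis_m$ & $u\in\{0,1\}^m$ & $w\in\{0,1\}^{<m}$ & $c_w(u)$\\
$\Swp_m$ & $u\in\{0,1\}^m$ & $w\in\{0,1\}^{<m}$ & $u$ if $c_w(u)$ is a left cell, else $c_w(u)$\\
$\Fin_m$ & $u\in\{0,1\}^m$ & $w\in\{0,1\}^{<m}$ & $u$ if $c_w(u)$ is a side cell, else $c_w(u)$\\
\bottomrule
\end{tabular}
\end{center}
The same formulas define classes with subscript $\infty$, in which $u$ is an infinite string, $w$ is a finite string, and $i\ge 1$ and $\theta\ge 0$ are integers. In each family, every member embeds in the next one and in the infinite version.

The \emph{Natarajan dimension} $\ND(\cH)$ and the \emph{prefix dimension} $\PD(\cH)$ are the suprema of those $m$ for which $\Cube_m$, respectively $\Pre_m$, embeds in $\cH$. They are $0$ if there is no such $m$.
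\end{definition}

This is equivalent to the usual definition of the Natarajan dimension \cite{Nat89}. We use the following upper bound, which is attained by a deterministic learner.

\begin{theorem}[{\cite[Theorem 4]{HRSS24}}]\label{thm:hrss}
If $1\le\D(\cH)\le n$, then $M(\cH,n)\le \D(\cH)\log(en/\D(\cH))$.
\end{theorem}

\section{Quantitative Bounds}

\subsection{A Product Bound}

Both $\Cube_m$ and $\Pre_m$ are level-constrained trees of depth $m$. In the first, labels on a level are reused as much as possible, and in the second they are never reused. Every deep level-constrained tree contains one of these two extremes.

\begin{theorem}\label{thm:product}
Every class $\cH$ satisfies
\[
\max\{\ND(\cH),\PD(\cH)\}\le \D(\cH)\le 3600\cdot\ND(\cH)\cdot\PD(\cH).
\]
Consequently, if $\ND(\cH)\le d$ and $\PD(\cH)\le p$ for integers $d,p\ge1$, then
\[
M(\cH,n)=O\Big(dp\log\Big(2+\frac{n}{dp}\Big)\Big),
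\]
with a universal implied constant.
\end{theorem}

\begin{proof}[Proof idea]
Divide the levels of a level-constrained tree into blocks of length $\Theta(d)$, and follow a random path. Call a label \emph{light} if, for every $r$, its conditional probability as seen from $r$ blocks earlier is exponentially small in $r$.

The first step shows that at least a third of the labels on the path are light, in expectation. We use a weighted count of the cubes formed by labels that are not light. Whenever both children of a node carry such labels, the logarithm of the count drops by at least $1$ in expectation. The count cannot grow quickly, because each cube has at most $d$ coordinates. The weights let us treat all distances $r$ at once, which avoids any loss in the number of scales.

The second step builds a copy of $\Pre$ from light labels, using a constant fraction of the blocks. Two subtrees can be joined if they use the same levels and have no label in common on any level. We therefore count the sets of levels that support a subtree even after a small set of labels is forbidden. There are exponentially many such sets, so one of them is large.
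\end{proof}

The full proof is in Appendix~\ref{app:product}.

\subsection{Tightness}

We first record the basic logarithmic lower bound. For thresholds it appears in \cite{BKM97,HMS23}.

\begin{claim}\label{claim:log}
Let $n=2^m-1$. Each of $\Thr_n$, $\Mis_m$ and $\Swp_m$ has a tree of depth $m$ that is timed for a sequence of length $n$.
\end{claim}

\begin{proof}
For $\Thr_n$ take the binary search tree. For the other two classes take the defining tree, with $x_w=w$ and $h_u=u$. List the $n$ internal nodes in preorder. If $w'$ precedes $w$, then all leaves below $w$ lie in one child cell or one right cell of $w'$. In each of the three classes, these leaves have the same label at $x_{w'}$.
\end{proof}

\begin{claim}\label{claim:tight}
Let $d,p\ge1$ and $q=\lceil p/2\rceil$. There is a class $\cH$ with $\ND(\cH)\le d$, $\PD(\cH)\le p$ and $\D(\cH)\ge dq$, such that for all $n$,
\[
M(\cH,n)\ge dq\Big\lfloor\log\Big(1+\frac{n}{dq}\Big)\Big\rfloor .
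\]
\end{claim}

\begin{proof}
A hypothesis is a $q\times d$ matrix $\theta$ of nonnegative integers, with rows $\theta_1,\dots,\theta_q$. An instance is a triple $(j,l,i)$ with $j\in[q]$, $l\in[d]$ and $i\ge1$, and we call $j$ its \emph{stage}. Its label is
\[
\big((\theta_1,\dots,\theta_{j-1}),\ \one(i\le\theta_{j,l})\big).
\]
Call the first component the \emph{tag}.

Consider two instances in an embedded cube. They have the same stage, because a label at a later stage determines all labels at earlier stages. All four combinations of their two pairs of labels occur, so the four labels have the same tag. Since thresholds do not shatter two points, the two instances have different values of $l$. Thus $\ND(\cH)\le d$.

Consider an embedded $\Pre_s$. Its hypotheses take exactly $2,4,\dots,2^s$ values at its $s$ instances. If they have $T_j$ distinct tags at stage $j$, then they take between $T_j$ and $2T_j$ values at each instance of that stage. So each stage contributes at most two instances. The first stage contributes at most one, because $T_1=1$. Thus $\PD(\cH)\le 2q-1\le p$.

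Let $m=\lfloor\log(1+n/(dq))\rfloor$. The adversary restricts the entries of $\theta$ to $\{0,\dots,2^m-1\}$, and plays the strategy of Claim~\ref{claim:log} for each entry, row by row. Each such game uses $2^m-1$ instances, forces $m$ mistakes and determines the entry. In particular, every tag is fixed before it is needed. This gives $dqm$ mistakes within $n$ rounds. Taking $n=dq$ gives $\D(\cH)\ge dq$, by Lemma~\ref{lem:timed}.
\end{proof}

\section{Trichotomy}

The boundary between constant and logarithmic rates comes from the following lemma, which is proved in Appendix~\ref{app:trees}.

\begin{lemma}\label{lem:unavoidable}
For every $m\ge1$ there is $N$ such that for every label set and every class $\cH$:
\begin{enumerate}
\item If $\LD(\cH)\ge N$, then one of $\Thr_m$, $\Mis_m$, $\Swp_m$ and $\Fin_m$ embeds in $\cH$.
\item If $M(\cH)\ge N$, then one of $\Thr_m$, $\Mis_m$ and $\Swp_m$ embeds in $\cH$.
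\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:trichotomy}
Let $\cX$ and $\cY$ be arbitrary sets, and let $\cH\subseteq\cY^\cX$.
\begin{enumerate}
\item If $\cH$ contains $\Cube$ or $\Pre$, then $M(\cH,n)=n$ for all $n$.
\item Otherwise, if $\cH$ contains $\Thr$, $\Mis$ or $\Swp$, then $d=\ND(\cH)$ and $p=\PD(\cH)$ are finite and positive, and
\[
\lfloor\log(n+1)\rfloor\le M(\cH,n)\le O\Big(dp\log\Big(2+\frac{n}{dp}\Big)\Big).
\]
\item If $\cH$ contains none of $\Thr$, $\Mis$ and $\Swp$, then $M(\cH)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $\D(\cH)=\infty$, and Lemma~\ref{lem:timed} applies.

In the second case $d$ and $p$ are finite by assumption, and positive because $\cH$ has two distinct hypotheses. The upper bound is Theorem~\ref{thm:product}. The lower bound follows from Claim~\ref{claim:log} and Lemma~\ref{lem:timed}, since $M(\cH,n)$ is nondecreasing in $n$.

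In the third case, each of the three families has a member that does not embed in $\cH$. The families are increasing, so a single index $m$ works for all three. Lemma~\ref{lem:unavoidable} then gives $M(\cH)<N$.
\end{proof}

\begin{remark}
The members of $\Pre$, $\Mis$, $\Swp$ and $\Fin$ use unboundedly many labels at a single instance. If $\cY$ is finite, only $\Cube$ and $\Thr$ remain, and we recover the classification of \cite{HMS23}.
\end{remark}

\section{Standard Online Setting}

\begin{theorem}\label{thm:hodges}
For every label set, $\LD(\cH)=\infty$ if and only if $\cH$ contains $\Thr$, $\Mis$, $\Swp$ or $\Fin$.
\end{theorem}

\begin{proof}
Each of the four families has Littlestone trees of unbounded depth. The converse follows from the first item of Lemma~\ref{lem:unavoidable}, because the families are increasing.
\end{proof}

The fourth family is harmless when the sequence is announced.

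\begin{claim}\label{claim:finger}
$M(\Fin_\infty)\le2$.
\end{claim}

\begin{proof}
Suppose there is a timed tree of depth $3$, with root instance $x$. In $\Fin_\infty$, a label shared by two hypotheses must be a child cell. So the hypotheses below the nodes $0$ and $1$ lie in different child cells of $x$. For the same reason, for each $b\in\{0,1\}$, the hypotheses below node $b$ occupy exactly the two child cells of $x_b$, and so $x_b$ is their longest common prefix. Hence $x_0$ and $x_1$ are below different children of $x$. Therefore the hypotheses below node $1$ have distinct labels at $x_0$, and those below node $0$ have distinct labels at $x_1$. This contradicts \eqref{eq:timed}.
\end{proof}

\subsection{The Lists Cannot Be Shortened}

A \emph{basis} for a parameter is a list of families, on each of which the parameter is unbounded, such that every class with infinite parameter contains a family from the list. We have found bases of sizes $2$, $3$ and $4$ for $\D$, $M$ and $\LD$.

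\begin{theorem}\label{thm:minimal}
Every basis for $\D$, $M$ or $\LD$ has at least $2$, $3$ or $4$ families, respectively.
\end{theorem}

\begin{proof}
We first show that if $\mathsf A$ and $\mathsf A'$ are different families in one of our lists, then $\mathsf A_\infty$ does not contain $\mathsf A'$. Each instance $x$ partitions a class into the \emph{parts} $\{h:h(x)=y\}$. Each of the following properties passes from a class to every class that embeds in it.
\begin{enumerate}[label=(\alph*)]
\item \emph{Every instance has at most two parts.} This holds for $\Cube_\infty$ and $\Thr_\infty$. It fails at depth $2$ for the other four families.

\item \emph{Any two parts, of any instances, are nested or disjoint.} This holds for the infinite versions of those four families, where each part is a singleton or the set of strings below a node. It fails for $\Cube_2$ and $\Thr_2$.

\item \emph{Of any two partitions, one refines the other.} This holds for $\Swp_\infty$. Indeed, two distinct hypotheses have the same label at $w$ exactly when their longest common prefix comes after $w$ in preorder. It fails for $\Mis_2$ and $\Fin_3$, at the instances $0$ and $1$.

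\item \emph{No instance is nonconstant on two different parts of another instance.} This holds for $\Mis_\infty$, since $w$ is nonconstant on the strings below $a$ only if $a$ is a prefix of $w$. It fails for $\Swp_2$ and $\Fin_2$, where the instance $1$ splits both parts of the root.

\item \emph{$M\le2$.} This holds for $\Fin_\infty$ by Claim~\ref{claim:finger}. It fails for $\Mis_3$ and $\Swp_3$ by Claim~\ref{claim:log}.
\end{enumerate}
These cover all the required ordered pairs.

Now take any basis for one of the three parameters. For each family $\mathsf A$ in our list, $\mathsf A_\infty$ contains some family $(\cG_j)_j$ from that basis. The parameter is unbounded on the classes $\cG_j$. By Theorem~\ref{thm:product} or Lemma~\ref{lem:unavoidable}, there is a family $\mathsf A'$ in our list each of whose members embeds in some $\cG_j$. Every class that contains $(\cG_j)_j$ then contains $\mathsf A'$. By the first part, $\mathsf A=\mathsf A'$, and $(\cG_j)_j$ is not contained in the infinite version of any other family in our list. So different families $\mathsf A$ require different members of the basis.
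\end{proof}

\section{PAC Setting}

A \emph{pseudocube} is a finite nonempty subset of $\cY^m$ in which, for every element and every coordinate, some other element differs from it in that coordinate alone. $\DS(\cH)$ is the supremum of those $m$ for which the restriction of $\cH$ to some $m$ instances includes a pseudocube \cite{DS14}. Its finiteness characterizes multiclass PAC learnability \cite{BCDMY22}.

\begin{remark}
The first coordinate of a pseudocube takes at least two values, and fixing it leaves a pseudocube. By induction $\DS\le\D$, so Theorem~\ref{thm:product} gives $\DS\le3600\cdot\ND\cdot\PD$. Thus the Natarajan dimension characterizes PAC learnability among classes that do not contain $\Pre$.
\end{remark}

\begin{theorem}\label{thm:pac}
There is no finite basis for $\DS$.
\end{theorem}

Brukhim, Carmon, Dinur, Moran and Yehudayoff \cite{BCDMY22} used cosets of finite groups to build pseudocubes of every dimension whose two-coordinate projections have no $4$-cycles. We exclude longer cycles too, using the following theorem. For a group $\Gamma$ and $\alpha\subseteq\Gamma$, let $\Gamma[\alpha]$ be the subgroup generated by $\alpha$.

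\begin{theorem}[Otto \cite{Ott12}]\label{thm:otto}
For all $m\ge 1$ and $\ell\ge2$ there is a finite group $\Gamma$, generated by a set $E$ of $m$ distinct involutions, that has no coset cycle of length $k$ for $2\le k\le\ell$. A \emph{coset cycle} is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_k}$ with $g_i\in\Gamma$ and $\alpha_i\subseteq E$ such that for all $i$,
\[
g_{i+1}\in g_i\Gamma[\alpha_i]
\qquad\text{and}\qquad
g_i\Gamma[\alpha_{i-1}\cap\alpha_i]\cap g_{i+1}\Gamma[\alpha_i\cap\alpha_{i+1}]=\emptyset .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
For two instances $x,x'$, regard the pairs $(h(x),h(x'))$ as the edges of a simple bipartite graph. The \emph{girth} of a class is the least length of a cycle in any of these graphs. If $\cG$ embeds in $\cH$, then the girth of $\cH$ is at most that of $\cG$. If $\DS(\cG)\ge2$, then $\cG$ has finite girth, because a finite nonempty graph of minimum degree at least $2$ has a cycle. So for any finite basis there is $\ell$ such that each of its families has a member of girth at most $\ell$. It suffices to construct a class with $\DS=\infty$ and girth greater than $\ell$.

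For each $m$, take $\Gamma$ and $E$ from Theorem~\ref{thm:otto}. Let $\cH_m$ be the class on the domain $E$ with hypotheses
\[
h_g(e)=g\,\Gamma[E\setminus\{e\}],\qquad g\in\Gamma.
\]
We have $e\notin\Gamma[E\setminus\{e\}]$, as otherwise $(1,\{e\}),(e,E\setminus\{e\})$ would be a coset cycle. So $h_g$ and $h_{ge}$ differ exactly at $e$, and $\DS(\cH_m)=m$.

Consider a cycle of length $k$ in the graph of two instances $e\ne e'$, with its edges given by $g_0,\dots,g_{k-1}$. Let $\alpha_i$ be $E\setminus\{e\}$ or $E\setminus\{e'\}$, according to the side on which edges $i$ and $i+1$ meet. These choices alternate, and $g_{i+1}\in g_i\Gamma[\alpha_i]$. Consecutive edges are distinct, so $g_i$ and $g_{i+1}$ lie in different cosets of $\Gamma[E\setminus\{e,e'\}]$. We obtain a coset cycle, and hence $k>\ell$.

Finally, place the classes $\cH_m$ on disjoint domains. Extend each hypothesis to the other domains using a new label that belongs to it alone, and take the union. An edge that involves a new label has an endpoint of degree $1$, so no cycles are created. The union has $\DS=\infty$ and girth greater than $\ell$.
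\end{proof}

\section{Future Work}

\begin{enumerate}
\item How fast must $N$ grow with $m$ in Lemma~\ref{lem:unavoidable}? Our proof gives only a Ramsey-type bound, in contrast to the tight bound of Theorem~\ref{thm:product}.
\item What is the best constant in Theorem~\ref{thm:product}? We have not tried to optimize it.
\item What are the minimal obstructions when the learner may predict a list of labels?
\end{enumerate}

\appendix

\section{Proof of the Product Bound}\label{app:product}

The lower bound on $\D(\cH)$ in Theorem~\ref{thm:product} is monotonicity under embeddings. The mistake bound follows from the upper bound on $\D(\cH)$ by Theorem~\ref{thm:hrss} and $M(\cH,n)\le n$, since $t\log(en/t)$ is increasing for $0<t\le n$.

For the upper bound on $\D(\cH)$, we may assume that $d=\ND(\cH)$ and $p=\PD(\cH)$ are finite and positive. Set
\[
B=144d,\qquad K=25p,\qquad N=BK,\qquad \lambda=2^{-6},\qquad \rho=2^{-9}.
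\]
Suppose for contradiction that $\cH$ has a level-constrained tree of depth $N$, with instances $x_1,\dots,x_N$. For a node $v$ of depth $i\ge1$, let $f(v)$ be the label that the hypotheses below $v$ give to $x_i$. Thus $f(v0)\ne f(v1)$ at every internal node $v$. Level $i$ belongs to \emph{block} $j(i)=\lceil i/B\rceil$.

Let $U$ be a uniformly random leaf, and let $Z_a=U_{\le aB}$. For a node $z$ of depth $aB$, a level $i>aB$ and a label $y$, call the pair $(i,y)$ \emph{heavy at $z$} if
\[
\Pr\big[f(U_{\le i})=y\ \big|\ Z_a=z\big]>\lambda^{\,j(i)-a}.
\]
A node $v$ of depth $i\ge1$ is \emph{light} if $(i,f(v))$ is heavy at none of the ancestors of $v$ of depths $0,B,\dots,(j(i)-1)B$.

\subsection{Many Nodes Are Light}

\begin{lemma}\label{lem:light}
$\sum_{i=1}^N\Pr[U_{\le i}\text{ is light}]\ge N/3$.
\end{lemma}

\begin{proof}
A \emph{box} $\sigma$ consists of a set of levels $I(\sigma)$, together with an unordered pair of distinct labels for each level in $I(\sigma)$. A node $v$ \emph{shatters} $\sigma$ if all these levels are greater than $|v|$, and each of the $2^{|I(\sigma)|}$ ways to pick one label per level is realized by a leaf below $v$. A shattered box gives an embedded cube, so $|I(\sigma)|\le d$.

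For a set $A$ of level--label pairs and an integer $a$, define
\[
\Phi(v,A,a)=\sum_{\sigma}\ \prod_{i\in I(\sigma)}\rho^{\,2(j(i)-a)} .
\]
The sum is over the boxes shattered by $v$ all of whose level--label pairs are in $A$. The empty box is always included, so $\Phi\ge1$.

Let $A_a$ be the set of pairs that are heavy at one of $Z_0,\dots,Z_{a-1}$. Then $A_0=\emptyset$ and $\Phi(Z_0,A_0,0)=1$. We pass from $\Phi(Z_a,A_a,a)$ to $\Phi(Z_{a+1},A_{a+1},a+1)$ in three steps.

\medskip\noindent\emph{Step 1: enlarge $A_a$ to $A_{a+1}$.}
We add the new pairs one at a time. We claim that adding a pair $(i,y)$ to the current set $A$ multiplies $\Phi$ by at most $1+\omega$, where $\omega=\rho^{\,j(i)-a}\le1$.

Group the boxes by the box $\tau$ that remains after deleting level $i$, and let $W$ be the weight of $\tau$ in the sum. Let $R$ be the set of labels $y'$ with $(i,y')\in A$ such that every pick from $\tau$ is realized below $Z_a$ together with the label $y'$ at level $i$. Write $s=|R|$. Before the addition, the group consists of $\tau$ and its extensions by every two-element subset of $R$. Its weight is therefore $W\big(1+\binom s2\omega^2\big)$. The addition creates at most $s$ boxes in the group, of total weight at most $Ws\omega^2$.

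Every integer $X\ge0$ satisfies $X\le1+\binom X2$. Taking expectations with $X\sim\mathrm{Bin}(s,\omega)$ gives
\[
s\omega\le1+\binom s2\omega^2,
\]
which proves the claim.

At most $B\lambda^{-r}$ pairs in block $a+r$ are heavy at $Z_a$. Hence this step increases $\log\Phi$ by at most
\[
\log(e)\sum_{r\ge1}B\lambda^{-r}\rho^{r}=\frac{\log e}{7}\,B .
\]

\noindent\emph{Step 2: replace $a$ by $a+1$.}
Each box has at most $d$ levels, so $\log\Phi$ increases by at most $2d\log(1/\rho)=B/8$. Levels in block $a+1$ now contribute a factor of $1$ to the weight of a box.

\medskip\noindent\emph{Step 3: walk from $Z_a$ to $Z_{a+1}$.}
Write $\Phi(v)=\Phi(v,A_{a+1},a+1)$. Consider a move from $v=U_{\le i-1}$ to a random child, where $j(i)=a+1$. A box shattered by a child is shattered by $v$, so $\Phi$ does not increase.

Suppose that neither child of $v$ is light. Then $(i,f(v0))$ and $(i,f(v1))$ are both in $A_{a+1}$. If a box is counted at both children, then it is counted at $v$, and so is its extension by $\{f(v0),f(v1)\}$ at level $i$. The extension has the same weight and is counted at neither child. Hence
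\[
\Phi(v0)+\Phi(v1)\le\Phi(v).
\]
By concavity of the logarithm, this move decreases $\log\Phi$ by at least $1$ in conditional expectation.

\medskip
The quantity $\log\Phi$ starts at $0$ and is never negative. Summing over the $K$ blocks, the expected number of levels $i$ at which $U_{\le i-1}$ has no light child is at most
\[
KB\Big(\frac{\log e}{7}+\frac18\Big)\le\frac N3 .
\]
At each of the other levels, the walk moves to a light child with conditional probability at least $1/2$. So the expected number of light nodes on the path is at least $\frac12\cdot\frac{2N}3$.
\end{proof}

\subsection{From Light Nodes to a Prefix Tree}

In each block $j$, choose the level $i_j$ at which the path is most likely to be light. We now contract the blocks. A node of \emph{rank} $a$ is a string of length $aB$, and its \emph{children} are its $2^B$ extensions of rank $a+1$. A node $z$ of rank $j\ge1$ has \emph{color} $(j,f(z_{\le i_j}))$, and it is \emph{good} if $z_{\le i_j}$ is light. Lemma~\ref{lem:light} gives
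\begin{equation}\label{eq:good}
\E\big[\#\{j\in[K]:Z_j\text{ is good}\}\big]\ge K/3.
\end{equation}
By the definition of lightness, for every node $z$ of rank $a$, every color $c$ and every $1\le r\le K-a$,
\begin{equation}\label{eq:spread}
\Pr[Z_{a+r}\text{ is good and has color }c\mid Z_a=z]\le\lambda^r .
\end{equation}

For $z$ of rank $a$ and $S\subseteq\{a+1,\dots,K\}$, define an \emph{$S$-tree below $z$} recursively. The $\emptyset$-tree is empty. If $j=\min S$, an $S$-tree consists of two good descendants of $z$ of rank $j$ and an $(S\setminus\{j\})$-tree below each of them, subject to the condition that all its nodes have distinct colors.

\begin{lemma}\label{lem:rainbow}
More than $2^{K/4}$ sets $S\subseteq[K]$ admit an $S$-tree below the root.
\end{lemma}

\begin{proof}
For a node $z$ of rank $a$ and a set $F$ of colors, let
\[
\Psi_z(F)=\sum_{r=1}^{K-a}2^r\,\Pr[Z_{a+r}\text{ is good and its color is in }F\mid Z_a=z].
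\]
If $a<K$ and $Z$ is a uniformly random child of $z$, then
\begin{equation}\label{eq:psi}
\Psi_z(F)=2\,\E\big[\one(Z\text{ is good and its color is in }F)+\Psi_Z(F)\big].
\end{equation}
Say that $F$ \emph{blocks $S$ at $z$} if every $S$-tree below $z$ uses a color from $F$. Define
\[
g_z(S)=\min\big\{1,\ \inf\{\Psi_z(F):F\text{ blocks }S\text{ at }z\}\big\}.
\]
Nothing blocks the empty set, so $g_z(\emptyset)=1$. If $g_z(S)>0$, then there is an $S$-tree below $z$, since otherwise $F=\emptyset$ would block $S$.

Fix $z$ of rank $a<K$ and $S\subseteq\{a+2,\dots,K\}$. Put $S^+=S\cup\{a+1\}$, and
\[
\mu=\E[g_Z(S)],\qquad \nu=\E[\one(Z\text{ is good})\,g_Z(S)],
\]
so that $0\le\nu\le\mu\le1$. A set that blocks $S$ at $z$ blocks it at every child. Thus \eqref{eq:psi} gives
\begin{equation}\label{eq:skip}
g_z(S)\ge\min\{1,2\mu\}.
\end{equation}

Next, suppose that $F$ blocks $S^+$ at $z$. A \emph{branch} is a good child of $z$ together with an $S$-tree below that child. If some branch avoids $F$, obtain $F'$ by adding the colors of one such branch to $F$. Otherwise let $F'=F$. Every branch uses a color from $F'$, because two branches that avoid $F$ and have disjoint colors would form an $S^+$-tree avoiding $F$.

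A branch has at most $2^{r-1}$ nodes of rank $a+r$. By \eqref{eq:spread},
\[
\Psi_z(F')\le\Psi_z(F)+\sum_{r\ge1}2^r\,2^{r-1}\lambda^r=\Psi_z(F)+\frac1{30}.
\]
For every good child, either its color is in $F'$, or $F'$ blocks $S$ at that child. So \eqref{eq:psi} gives $\Psi_z(F')\ge2\nu$, and therefore
\begin{equation}\label{eq:take}
g_z(S^+)\ge\min\{1,\,2\nu-\tfrac1{30}\}.
\end{equation}

We deduce that
\[
g_z(S)+g_z(S^+)\ge\tfrac{30}{31}(\mu+\nu).
\]
If $\mu\le\frac12$, this follows from \eqref{eq:skip} alone. If $\mu>\frac12$, then $g_z(S)=1$. In that case, either $\nu\ge\frac1{30}$ and \eqref{eq:take} gives $g_z(S^+)\ge\nu$, or $\nu<\frac1{30}$ and $\mu+\nu\le\frac{31}{30}$.

Let $G(z)=\sum_S g_z(S)$, summing over all $S\subseteq\{a+1,\dots,K\}$. Then $G=1$ at rank $K$, and the last inequality gives
\[
G(z)\ge\tfrac{30}{31}\,\E\big[2^{\one(Z\text{ is good})}\,G(Z)\big].
\]
Iterating, and using Jensen's inequality with \eqref{eq:good}, we get
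\[
G(Z_0)\ge\big(\tfrac{30}{31}\big)^K\,\E\big[2^{\#\{j:Z_j\text{ is good}\}}\big]\ge\big(\tfrac{30}{31}\big)^K2^{K/3}>2^{K/4}.
\]
Each set $S$ contributes at most $1$ to $G(Z_0)$, and contributes $0$ unless it admits an $S$-tree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
The number of subsets of $[K]$ of size at most $p=K/25$ is at most $2^{H(1/25)K}$, where $H$ is the binary entropy function and $H(1/25)<0.243$. By Lemma~\ref{lem:rainbow}, there is an $S$-tree with $S=\{j_1<\dots<j_s\}$ and $s>p$.

Index the nodes of this tree as $z_v$, for bit strings $v$ with $1\le|v|\le s$. For $u\in\{0,1\}^s$, let $\beta(u)$ be the hypothesis of any leaf below $z_u$. For $l\in[s]$, let $\alpha(l)=x_{i_{j_l}}$. Then $\beta(u)(\alpha(l))$ is the label in the color of $z_{u_{\le l}}$. The colors are distinct, so
\[
\beta(u)(\alpha(l))=\beta(u')(\alpha(l))\iff u_{\le l}=u'_{\le l}.
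\]
Thus $\Pre_s$ embeds in $\cH$, contradicting $\PD(\cH)=p$. Hence $\D(\cH)<N=3600\,dp$.
\end{proof}

\section{Combinatorics of Trees}\label{app:trees}

A \emph{subtree of depth $m$} in the complete binary tree of depth $N$ is a map $\iota:\{0,1\}^{\le m}\to\{0,1\}^{\le N}$ such that $\iota(wb)$ is below $\iota(w)b$ whenever $|w|<m$ and $b\in\{0,1\}$. Such a map preserves $\wedge$.

Two ordered triples of distinct nodes have the same \emph{type} if their coordinatewise correspondence extends to a bijection between their closures under $\wedge$ that preserves the relations ``is a left descendant of'' and ``is a right descendant of''.

\begin{theorem}[{\cite[Ramsey theorem for $m$-subsets]{FHMST24}}]\label{thm:ramsey}
For every $m$ there is $N$ with the following property. For every coloring with two colors of the ordered triples of distinct nodes in the complete binary tree of depth $N$, there is a subtree of depth $m$ in which triples of the same type have the same color.
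\end{theorem}

The theorem in \cite{FHMST24} concerns unordered sets and any finite number of colors. To obtain the version above, list each set of three nodes in preorder, and color it by the colors of its six permutations.

\begin{proof}[Proof of Lemma~\ref{lem:unavoidable}]
Let $N$ be given by Theorem~\ref{thm:ramsey} for depth $2m+2$. Take a Littlestone tree of depth $N$ for $\cH$. For the second item, take a timed one, using Lemma~\ref{lem:timed}.

Assign to each node $v$ the hypothesis $h_v$ of some leaf below it. Color a triple $(w,v,v')$ according to whether $h_v(x_w)=h_{v'}(x_w)$, and color it arbitrarily if $w$ is a leaf. Pass to the subtree of depth $2m+2$ given by Theorem~\ref{thm:ramsey}. It is again a Littlestone tree, and it is timed if the original tree was. From now on we work in this subtree.

For an internal node $w$ and leaves $u,u'$, write $u\sim_w u'$ if $h_u(x_w)=h_{u'}(x_w)$. This is an equivalence relation on the leaves. For distinct leaves, whether it holds depends only on the type of $(w,u,u')$.

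A cell has one of four \emph{kinds}: left, right, child $0$ or child $1$. If $u$ and $u'$ are in different cells at $w$, the type is determined by the kinds of the two cells and by which of them branches off higher. If they are in the same side cell, the type is determined by the side, up to exchanging $u$ and $u'$.

\medskip\noindent\emph{Case 1: $u\sim_w u'$ for some $w$ and some leaves $u,u'$ in different cells at $w$.}
These cells are not the two child cells, since those have different labels. So one of them, say that of $u$, is a side cell that branches off strictly higher than the other. After reflecting the tree if necessary, it is a left cell.

Choose $w^*\in\{110,111\}$ that has a cell of the same kind as the cell of $u'$, branching off at depth at least $2$. Let $v'$ be a leaf in that cell, and let $v_1$ and $v_2$ be leaves below $0$ and $10$, respectively. Both $(w^*,v_1,v')$ and $(w^*,v_2,v')$ have the type of $(w,u,u')$. Hence $v_1\sim_{w^*}v'\sim_{w^*}v_2$. The leaves $v_1$ and $v_2$ lie in different left cells at $w^*$. It follows that, at every node, any two leaves in different left cells are equivalent.

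A leaf in a left cell cannot be equivalent to leaves in both child cells. So there is a bit $b$ such that, at every node $w$, no leaf in a left cell is equivalent to a leaf below $wb$.

For $0\le\theta\le m$, pick a leaf $u^\theta$ below $(1b)^\theta0$. For $i\in[m]$, let $w_i=(1b)^{i-1}1$. At $w_i$, the leaves $u^0,\dots,u^{i-1}$ lie in different left cells, and the leaves $u^i,\dots,u^m$ lie below $w_ib$. Thus $x_{w_i}$ has one label on the first group and a different label on the second. The maps $i\mapsto x_{w_i}$ and $\theta\mapsto h_{u^\theta}$ embed $\Thr_m$ in $\cH$.

\medskip\noindent\emph{Case 2: leaves in different cells are never equivalent.}
Each child cell is an equivalence class. Two distinct leaves in the same left cell are either always equivalent or never equivalent, and the same is true for right cells. These two alternatives determine every relation $\sim_w$:
\begin{center}
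\begin{tabular}{lll}
\toprule
Same left cell & Same right cell & Embedded class\\
\midrule
always equivalent & always equivalent & $\Mis_{2m+2}$\\
never equivalent & always equivalent & $\Swp_{2m+2}$\\
always equivalent & never equivalent & $\Swp_{2m+2}$, after reflection\\
never equivalent & never equivalent & $\Fin_{2m+2}$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the member of depth $m$ embeds as well. This proves the first item.

If the tree is timed, then by \eqref{eq:timed} two distinct leaves are equivalent either in the right cell of the node $0$ or in the left cell of the node $1$. This excludes the last row, and proves the second item.
\end{proof}

\end{document}
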